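# Dynamic Fair Division without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $T$ indivisible items to $n$ additive agents who report only how each new item ranks among the items they already hold. Known algorithms for this problem repeatedly discard their reference items and misallocate new ones on purpose in order to resample. We ask what happens when there is no sampling at all, and each item goes to the agent who owns the fewest items she prefers to it. We show that, for independent items with arbitrary correlation across agents, this greedy algorithm gives every agent her utility under *offline round robin*, up to $o(T)$. Its envy is sublinear, and removing $o(T)$ items eliminates every beneficial trading cycle. Unless two agents rank a $1/n$ fraction of the items identically, it is exactly envy-free with probability $1-\exp(-\Omega(T))$. For exchangeable values it is also $(1-\varepsilon)$-welfare-maximizing. For independent values it departs from quantile maximization on $\tilde O(\sqrt T)$ items in expectation, which is optimal up to logarithms. Comparing percentiles instead of counts can fail forever.

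**Keywords:** online allocation • ordinal preferences • probabilistic serial

## 1. Introduction

A food rescue service must place each donation before the next one appears, and its recipients can rarely put a number on what a donation is worth. Benadè, Halpern, and Psomas (2025), henceforth BHP, model this as online fair division with hidden stochastic values. The algorithm learns only how an agent ranks the new item against items she received earlier. BHP show that this suffices for envy-freeness and almost optimal welfare when values are i.i.d., or are a common value plus i.i.d. noise.

Their algorithm runs in epochs. Each epoch first hands out items regardless of preferences, which gives every agent an unbiased sample. It then uses ranks within these samples to estimate quantiles. BHP point out the practical cost of the repeated sampling, and report that a variant without resets appears to stall. There is a good reason to expect trouble. An agent's bundle consists of items she won, so it is a biased sample, and the bias determines what she wins next.

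In this paper, we ask where this feedback leads. Suppose that every item goes to the agent who has the fewest better items in her entire bundle. Does the allocation settle down, and to what?

### 1.1. Our Contribution

The allocation does settle down, and the bias turns out to be useful. Under general correlation, unbiased quantiles are the wrong target. If two agents have nearly the same tastes and a third has the opposite tastes, then quantile maximization gives the third agent about half of the items. The greedy algorithm instead finds the outcome of the *probabilistic serial* (simultaneous eating) rule, applied to the unknown distribution.

We start with two limitations. With arbitrary correlation, no ordinal algorithm with sublinear envy beats a $1/n$ approximation to Pareto efficiency, so a general efficiency guarantee has to be ordinal (Proposition 1). Also, dividing ranks by bundle sizes can lock in linear envy (Proposition 2).

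Our main result is that, for every distribution with continuous marginals, the greedy algorithm matches round robin run in hindsight, up to $\varepsilon T$ and with exponentially small failure probability (Theorem 1). The constants do not depend on the distribution. Exact envy-freeness and efficiency guarantees follow (Theorem 2). These extend BHP's guarantees for unbounded memory to a much larger class of distributions, without sampling phases or density assumptions. They also improve the failure probability from $\exp(-\Omega(T^{1/10}))$, or $\exp(-\Omega(T^{1/14}))$ with a common value, to $\exp(-\Omega(T))$.

Finally, we prove polynomial rates in expectation (Theorem 3). For independent values, the algorithm differs from quantile maximization on $O(\sqrt T\log^{3/2}T)$ items, and $\Omega(\sqrt T)$ is unavoidable. In the common-noise model it loses $O(T^{5/6})$ welfare. The corresponding high-probability bounds of BHP are $O(T^{15/16})$ and $O(T^{47/48})$.

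The proofs rest on one observation: eating is the equilibrium of a monotone bilinear game, and the greedy algorithm is noisy fictitious play in that game.

### 1.2. Related Work

With cardinal information, Dickerson et al. (2014) obtain envy-freeness from welfare maximization, and Zeng and Psomas (2020) treat correlated agents with a known distribution. Gao et al. (2021) give a tuning-free online dynamic that converges to a market equilibrium. Our result can be read as its ordinal counterpart. More recently, Dang et al. (2026) obtain envy-freeness for correlated values from noisy cardinal estimates, and Halpern et al. (2026) give truthful offline mechanisms for independent values. We know of no earlier online ordinal algorithm with fairness and efficiency guarantees under arbitrary correlation.

Probabilistic serial is due to Bogomolnaia and Moulin (2001), who prove its envy-freeness and ordinal efficiency for finitely many objects. Our definition adapts the "ordinal fairness" characterization of Hashimoto et al. (2014) to a continuum. The offline link between eating and taking turns is well known (e.g., Kesten 2009). So is the factor-$n$ loss from ordinal information in the worst case (Halpern and Shah 2021), of which Proposition 1 is a stochastic version.

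Convergence of fictitious play goes back to Robinson (1951); see Hough (2026) for monotone variational inequalities, and Abernethy et al. (2026) for slow examples. We include a direct proof of the estimate we need (Lemma 5).

## 2. Preliminaries

There are $n\ge2$ agents with additive valuations, and $n$ is fixed. The value vectors $V_t=(V_{1,t},\dots,V_{n,t})$ of items $t=1,2,\dots$ are drawn independently from an unknown distribution $D$ on $[0,1]^n$. We assume only that its marginal CDFs $F_i$ are continuous. Each item is allocated irrevocably on arrival, and $A_i^t$ is agent $i$'s bundle after round $t$.

The *position* of item $t$ for agent $i$ is $X_{i,t}=1-F_i(V_{i,t})$, that is, one minus its quantile. Let $\mu$ be the law of $X_t$; its marginals are uniform. Almost surely, each agent prefers items in increasing order of position. Define
$$N_{ij}^t(u)=|\{g\in A_j^t: X_{i,g}<u\}|,\qquad N_i^t=N_{ii}^t .$$
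Almost surely,
$$v_i(A_j^t)=\int_0^1N^t_{ij}(1-F_i(z))\,dz. \tag{1}$$

A distribution is *exchangeable* if it is invariant under permuting the agents. Agents $i\neq j$ *agree* on $S\subseteq[0,1]^n$ if $x_i<y_i\Leftrightarrow x_j<y_j$ for all $x,y\in S$. We call $D$ *diverse* if no two agents agree on a set with $\mu(S)\ge1/n$.

On a set of agreement, $x_j$ is a monotone function of $x_i$. Hence $D$ is diverse whenever, for all $i\ne j$, the conditional law of $V_j$ given $V_i$ is atomless. This includes all three models of BHP. Their i.i.d. and common-noise models are also exchangeable.

### 2.1. Algorithms

An algorithm is *ordinal* if it uses only the agents' rankings of the items so far, and its own randomness. The *rank* of item $t$ for agent $i$ is $r_i=N_i^{t-1}(X_{i,t})$, the number of her items that she prefers to it. Binary search finds it with $O(\log t)$ comparisons.

> **Algorithm 1 (Greedy)**
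> **for** each item $t=1,2,\dots$ **do**
> &emsp;Elicit $r_i$ from every agent $i$.
> &emsp;Give the item to an agent $i_t\in\arg\min_i r_i$.

Unless stated otherwise, ties may be broken in any way that does not depend on future items.

Our offline benchmark is *round robin*: all $T$ items are available, and the agents take turns picking their favorite remaining item. We mark its bundles and counts with the superscript $\mathrm{RR}$.

### 2.2. Efficiency and Fairness Notions

The *welfare* of an allocation is $\sum_iv_i(A_i)$. An allocation is *$\alpha$-Pareto efficient* if no allocation's utility vector dominates $(v_i(A_i)/\alpha)_i$. A *trading cycle* is a cyclic sequence of at least two distinct items, in which the owner of each item prefers the next one. Having no trading cycle implies one-swap Pareto efficiency. BHP (Theorem 1) prove that no ordinal algorithm is both one-swap Pareto efficient and envy-free with high probability.

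The *envy* of an allocation is $\max_{i,j}(v_i(A_j)-v_i(A_i))$, and the allocation is *envy-free* if this is zero. An algorithm has *sublinear envy* if, for every $\varepsilon>0$, its envy is at most $\varepsilon T$ with probability tending to one. Exact envy-freeness needs some assumption such as diversity, since it almost surely fails when agents have identical values.

## 3. Ideal Eating Algorithms

We first describe the limit of Algorithm 1. A *rule* is a measurable map $p$ from position vectors to lotteries over the agents. Define
$$a^p_{ij}(u)=\int p_j(x)\,\mathbb I[x_i<u]\,d\mu(x),\qquad a_i^p=a^p_{ii},\qquad s_i(p)=\int p_i\,d\mu .$$
The functions $a^p_{ij}$ are nondecreasing and 1-Lipschitz. Since $a_i^p$ is the CDF of $x_i$ under the measure $p_i\,d\mu$,
$$a_i^p(x_i)\text{ is distributed under }p_i\,d\mu\text{ as Lebesgue measure on }[0,s_i(p)]. \tag{2}$$

Imagine that agent $i$ eats her share at unit speed, from best to worst. She reaches position $u$ at time $a_i^p(u)$. Under probabilistic serial, an item is eaten only by agents who reach it first.

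**Definition 1.** The *gap* of a rule is
$$G(p)=\int\sum_ip_i(x)\Big(a_i^p(x_i)-\min_ja_j^p(x_j)\Big)\,d\mu(x).$$
An *eating rule* is a rule with gap zero.

The rules form a convex, weakly compact subset of the separable Hilbert space $H=L^2(\mu;\mathbb R^n)$. The formula $(\Gamma p)_i(x)=a_i^p(x_i)$ defines a linear operator on $H$. It acts on each coordinate through a kernel bounded by one, so it is compact and $\|\Gamma\|\le1$. Let $B(p,q)=\langle\Gamma p,q\rangle$. Two independent items almost surely have different positions, so
$$B(p,q)+B(q,p)=\sum_is_i(p)s_i(q)\qquad\text{for all }p,q\in H. \tag{3}$$
In particular, $B(p,p)=\frac12\sum_is_i(p)^2$ is convex and nonnegative on $H$. For rules it lies in $[\frac1{2n},\frac12]$. Finally, $G(p)=B(p,p)-P(p)$, where
$$P(p)=\int\min_ia_i^p(x_i)\,d\mu=\min_{\text{rules }q}B(p,q).$$

**Lemma 1.** *The gap is weakly continuous on rules, and an eating rule exists.*

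**Proof.** Since $\Gamma$ is compact, $B$ is jointly weakly continuous on rules, and $P$ is weakly continuous. The correspondence $p\mapsto\arg\min_qB(p,q)$ therefore has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, which has gap zero. □

Next, we show that a small gap pins down the eating times. The definitions of $a_i^p$ and $G$ make sense for any probability measure on $\mathbb R^n$ with atomless marginals. For two such measures, let $d(\mu,\mu')$ be the supremum of $|\mu(O)-\mu'(O)|$ over orthants $O=\{x:x_i>z_i\ \forall i\}$.

**Lemma 2.** *Let $p$ be a rule for $\mu$ with gap $G$, and let $q$ be a rule for $\mu'$ with gap $G'$. Write $a_i=a_i^p$ and $b_i=a_i^q$. Then*
$$\sum_i\|a_i-b_i\|_\infty^3\le12\big(G+G'+d(\mu,\mu')\big).$$

**Proof.** The function $f(z)=2z-z^2$ is increasing and 2-Lipschitz from $[0,1]$ onto $[0,1]$. We bound
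$$I=\sum_i\int\big(f(a_i)-f(b_i)\big)\,d(a_i-b_i)$$
from both sides.

Put $e=a_i-b_i$ and $c=a_i+b_i$. Then $f(a_i)-f(b_i)=e(2-c)$ and $dc\ge|de|$. Integrating by parts, the $i$-th term of $I$ equals
$$\tfrac12(2-c(\infty))e(\infty)^2+\tfrac12\int e^2\,dc\ \ge\ \tfrac12\int e^2\,|de|\ \ge\ \tfrac16\|e\|_\infty^3 .$$

For the upper bound, let $\alpha(x)=\min_if(a_i(x_i))$. We have
$$\sum_i\int f(a_i)\,da_i\le\int\alpha\,d\mu+2G,\qquad\sum_i\int f(a_i)\,db_i\ge\int\alpha\,d\mu'.$$
The sets $\{\alpha>z\}$ are orthants, so the two integrals of $\alpha$ differ by at most $d(\mu,\mu')$. The same argument applies with $a$ and $b$ exchanged. Thus $I\le2(G+G'+d(\mu,\mu'))$. □

In particular, all eating rules for $\mu$ have the same functions $a_i^p$. We denote them by $\tau_i$, and let $m(x)=\min_i\tau_i(x_i)$ be the time at which $x$ is eaten. Giving $x$ to agent $i$ is a *mistake* if $\tau_i(x_i)>m(x)$. In view of (1), we also define $U_{ij}(p)=\int_0^1a^p_{ij}(1-F_i(z))\,dz$.

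**Lemma 3.**

1. *Every eating rule has $s_i=1/n$ for all $i$, and $m$ is uniform on $[0,1/n]$ under $\mu$.*
2. *If $\mu$ is exchangeable, then for almost every $x$, giving $x$ to $i$ is a mistake exactly when $x_i>\min_jx_j$.*
3. *Every rule satisfies $a_{ij}^p(u)\le a_i^p(u)+\sqrt{2G(p)}$ for all $i,j,u$.*
4. *If $D$ is diverse, every eating rule has $U_{ii}>U_{ij}$ for all $i\ne j$.*

**Proof.** *Part 1.* Under $p_j\,d\mu$ we have $\tau_j(x_j)=m(x)\le s_i$ almost everywhere. By (2), $s_j\le s_i$, so all shares equal $1/n$. Summing (2) over the agents gives the law of $m$.

Let $E$ be the set of $x$ for which some $\tau_i$ equals $m(x)$ on a nondegenerate interval. There are countably many such values, so $\mu(E)=0$.

*Part 2.* Consider the rule that splits $x$ equally among $\arg\min_jx_j$. By symmetry its functions $a_i^p$ coincide, so it is an eating rule and all $\tau_i$ are equal. An agent with the smallest position therefore attains $m(x)$. If an agent with a larger position also attains it, then $x\in E$.

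*Part 3.* The set $\{x_i<u\}$ has mass $a_{ij}^p(u)$ under $p_j\,d\mu$. On this set, $\min_ka_k^p(x_k)\le a_i^p(u)$. By (2),
$$G(p)\ge\int_0^{a^p_{ij}(u)}(z-a_i^p(u))_+\,dz=\tfrac12\big(a^p_{ij}(u)-a^p_i(u)\big)_+^2 .$$

*Part 4.* By part 3, $a^p_{ij}\le\tau_i$, so $U_{ij}\le U_{ii}$. Suppose equality holds. Both functions are continuous, and $1-F_i$ is continuous and onto $[0,1]$, so $a_{ij}^p=\tau_i$. Consequently,
$$\int\tau_i(x_i)\,p_j\,d\mu=\int\tau_i\,d\tau_i=\frac1{2n^2}=\int\tau_j(x_j)\,p_j\,d\mu .$$
On $\{p_j>0\}$ we have $m(x)=\tau_j(x_j)\le\tau_i(x_i)$ almost everywhere, and the display forces equality. So $\tau_i(x_i)=\tau_j(x_j)=m(x)$ on a set $S$ with $\mu(S)\ge1/n$. For $x,y\in S\setminus E$, both $x_i<y_i$ and $x_j<y_j$ are equivalent to $m(x)<m(y)$. This contradicts diversity. □

## 4. Agents with Arbitrarily Correlated Values

We begin with the two limitations. The first shows that the approximation to Pareto efficiency implied by fairness alone cannot be improved in general.

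**Proposition 1.** *For $\alpha>1/n$, no ordinal algorithm has sublinear envy and is $\alpha$-Pareto efficient with high probability for every $D$.*

**Proof.** Let all agents have the same position $X$. Consider values $h_z(X)=(1-w)\mathbb I[X<z]+w(1-X)$ for a small $w>0$. The rankings, and hence the allocation, do not depend on which $z$ each agent uses. Sublinear envy when everyone uses $h_z$ implies that every bundle has $h_z$-value at most $(z+w)T/n+o(T)$.

Now let agent $i$ use $z_i=\eta^{n-i}$, for a small $\eta>0$. Giving her the items with $X\in[\eta z_i,z_i)$ yields at least $(1-w)(1-\eta)z_iT-o(T)$. As $w\to0$, the resulting lower bound on each agent's improvement factor tends to $n(1-\eta)$. This exceeds $1/\alpha$ for small $\eta$. □

The second concerns the *percentile algorithm*. It gives each agent $k\ge1$ initial items regardless of preferences, and afterwards minimizes $r_i/|A_i|$. On the equal-sized samples used in BHP's epochs, ranks and percentiles lead to the same decisions. Without resets they do not.

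**Proposition 2.** *There is a diverse, exchangeable $D$ on which, for every $k$ and with positive probability, the percentile algorithm has linear envy and less than $0.8$ of the optimal welfare for all large $T$.*

**Proof.** Let $n=2$, let $V_1$ be uniform, and let $V_2=1-V_1$. With probability $20^{-2k}$, agent 1's initial items have $V_1>0.95$ and agent 2's have $V_1\in(0.9,0.95)$.

Order the items by $V_1$. We claim that $A_1$ then stays entirely above $A_2$. An item above the lowest item of $A_1$ has $r_1<|A_1|$ and $r_2=|A_2|$, so it goes to agent 1. Symmetrically, an item below the highest item of $A_2$ goes to agent 2. An item in between preserves the claim either way.

Agent 2 thus receives every item with $V_1<0.9$. Up to $o(T)$, agent 1 values her own bundle at most $0.095T$ and the other at least $0.405T$. Welfare is at most $0.59T$, against an optimum of $0.75T$. □

With raw ranks, early accidents are always corrected.

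**Theorem 1.** *For every $n$ and $\varepsilon>0$ there are $C,c>0$ such that, for every $D$ and $T$, Algorithm 1 satisfies the following with probability at least $1-Ce^{-cT}$. For all $i,j,u$,*
$$|N_i^T(u)-T\tau_i(u)|\le\varepsilon T,\qquad|N_i^T(u)-N_i^{\rm RR}(u)|\le\varepsilon T,\qquad N_{ij}^T(u)\le N_i^T(u)+\varepsilon T .$$
*In particular, $|v_i(A_i^T)-v_i(A_i^{\rm RR})|\le\varepsilon T$ for every agent, and the envy is at most $\varepsilon T$.*

**Theorem 2.** *Fix $D$ and $\varepsilon>0$. With probability $1-\exp(-\Omega(T))$, the allocation of Algorithm 1 has the following properties.*

1. *After removing at most $\varepsilon T$ items, it has no trading cycle.*
2. *If $D$ is diverse, it is envy-free.*
3. *If $D$ is exchangeable, it is a $(1-\varepsilon)$ approximation to welfare.*
4. *If values are independent across agents, it agrees with quantile maximization on all but $\varepsilon T$ items.*

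By BHP's impossibility result, the removal in part 1 cannot be avoided. By part 4, their $(1/e-\varepsilon)$-Pareto efficiency guarantee for quantile maximization carries over to Algorithm 1.

Let $p_i^t(x)$ be the probability that agent $i$ receives item $t$, given the history and $X_t=x$. The rule $p^t$ is determined before item $t$ arrives. Let $\bar p=\frac1T\sum_{t\le T}p^t$. We first replace the counts by their predictable versions.

**Lemma 4.** *For $\delta\in(0,1)$, with probability at least $1-(6n^2/\delta)e^{-\delta^2T/2}$,*
$$\Big|N_{ij}^t(u)-\sum_{r\le t}a_{ij}^{p^r}(u)\Big|\le\delta T\qquad\text{for all }t\le T\text{ and all }i,j,u .$$

**Proof.** For fixed $i,j,u$, the difference is a martingale whose increments are centered indicators. By the maximal Azuma–Hoeffding inequality, its absolute value exceeds $\delta T/2$ at some $t\le T$ with probability at most $2e^{-\delta^2T/2}$. Take a union bound over $i$, $j$, and the positive multiples $u\le1$ of $1/\lceil2/\delta\rceil$. Both terms are monotone in $u$ and the second is $T$-Lipschitz, so other values of $u$ add at most $\delta T/2$. □

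On this event, each $p^t$ is an approximate best response to the sum of its predecessors. The next lemma, which is deterministic, shows that this forces a small gap.

**Lemma 5.** *Let $p^1,\dots,p^T$ be rules with average $\bar p$, and let $L_i^t(x)=\sum_{r\le t}a_i^{p^r}(x_i)$. Suppose that $1\le\Delta<T$, and that $p_i^t(x)>0$ implies $L_i^{t-1}(x)\le\min_jL_j^{t-1}(x)+\Delta$. Then $G(\bar p)\le20/\ln(T/\Delta)$.*

**Proof.** Let $\Lambda=\ln(T/\Delta)$. Since $G\le1/2$, we may assume $\Lambda\ge40$. Set $W=\lceil\sqrt{T\Delta}\rceil$ and
$$\varphi(d)=\Big(\frac1{d+\Delta}-\frac1{W+\Delta}\Big)_+,\qquad\kappa=\sum_{d\ge1}\varphi(d).$$
The sequence $\varphi(0),\varphi(1),\dots$ is nonincreasing and convex. It satisfies $\varphi(0)\le1/\Delta\le1$, $\varphi(d)\le1/d$, and
$$\kappa\ge\ln\frac W{2\Delta}-1\ge\frac\Lambda2-2\ge0.45\Lambda .$$
We estimate $S=\sum_{r<t}\varphi(t-r)B(p^r,p^t)$ from both sides.

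*Upper bound.* Let $M^t=\min_iL_i^t$, with $L_i^t=0$ for $t\le0$. If $p_i^t(x)>0$, then for every $w\ge1$,
$$L_i^{t-1}(x)-L_i^{t-1-w}(x)\le M^{t-1}(x)-M^{t-1-w}(x)+\Delta .$$
Multiply by $p_i^t(x)$, sum over $i$ and $t$, and integrate. The $M$ terms telescope to at most $wM^T$, and $\int M^T\,d\mu=TP(\bar p)$. Hence
$$\sum_{0<t-r\le w}B(p^r,p^t)\le wTP(\bar p)+T\Delta .$$
Adding these inequalities with weights $\varphi(w)-\varphi(w+1)\ge0$ gives
$$S\le\kappa TP(\bar p)+T. \tag{4}$$

*Lower bound.* With $z^t=p^t-\bar p$,
$$B(p^r,p^t)=B(\bar p,p^t)+B(p^r,\bar p)-B(\bar p,\bar p)+B(z^r,z^t).$$
For $t>W$ we have $\sum_{r<t}\varphi(t-r)=\kappa$, and $0\le B\le1$ on rules. So the first term contributes at least $\kappa(TB(\bar p,\bar p)-W)$ to $S$. The same holds for the second term, using $r\le T-W$. The third contributes at least $-\kappa TB(\bar p,\bar p)$.

For the last term, pass to the complexification of $H$. Define
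$$\hat z(\omega)=\sum_tz^te^{\mathrm it\omega},\qquad\hat\varphi(\omega)=\sum_{d\ge1}\varphi(d)e^{\mathrm id\omega},\qquad\beta(\omega)=\langle\Gamma\hat z(\omega),\hat z(\omega)\rangle,$$
where the inner product is conjugate-linear in its second argument. Then
$$\sum_{r<t}\varphi(t-r)B(z^r,z^t)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}(\hat\varphi\beta)\,d\omega .$$
We use three bounds, of which the last two are classical.

- By (3), $\operatorname{Re}\beta=B(\operatorname{Re}\hat z,\operatorname{Re}\hat z)+B(\operatorname{Im}\hat z,\operatorname{Im}\hat z)\ge0$. Also, $|\beta|\le\|\hat z\|^2$.
- By convexity, $\varphi(|d|)$ is a nonnegative combination of the sequences $(w-|d|)_+$. Their Fourier series are multiples of Fejér kernels, hence nonnegative. Thus $\operatorname{Re}\hat\varphi\ge-\varphi(0)/2\ge-1/2$.
- We have $|\operatorname{Im}\hat\varphi|\le1+\pi$. Indeed, for $\omega\in(0,\pi]$, the terms $\varphi(d)\sin(d\omega)$ with $d\le1/\omega$ total at most 1. By Abel summation, the rest total at most $\omega/\sin(\omega/2)\le\pi$ in absolute value.

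It follows that $\operatorname{Re}(\hat\varphi\beta)\ge-5\|\hat z\|^2$. By Parseval's identity, the last term contributes at least $-5\sum_t\|z^t\|^2\ge-5\sum_t\|p^t\|^2\ge-5T$. Altogether,
$$S\ge\kappa TB(\bar p,\bar p)-2\kappa W-5T .$$
Comparing with (4),
$$G(\bar p)\le\frac{2W}T+\frac6\kappa\le4e^{-\Lambda/2}+\frac{14}\Lambda\le\frac{20}\Lambda.\qquad\square$$

**Proof of Theorem 1.** Fix $\delta\in(0,1/2)$, take $T\ge1/\delta$, and work on the event of Lemma 4. Algorithm 1 minimizes $N_i^{t-1}(x_i)$, so Lemma 5 applies with $\Delta=2\delta T$. It gives
$$G(\bar p)\le\gamma(\delta):=20/\ln(1/(2\delta)). \tag{5}$$
By Lemma 2 and Lemma 3(3),
$$\|N_i^T/T-\tau_i\|_\infty\le\delta+(12\gamma(\delta))^{1/3},\qquad(N^T_{ij}-N^T_i)/T\le2\delta+\sqrt{2\gamma(\delta)} .$$

It remains to show that round robin is also close to $\tau$. Spread mass $1/T$ uniformly over each segment $\{X_t+\theta(1,\dots,1):0\le\theta\le\eta\}$, with $\eta$ so small that the segments do not overlap in any coordinate. Call the resulting measure $\mu'$. Let $q$ give each segment to the item's round-robin owner, and write $b_i=a_i^q$. Then $\|b_i-N_i^{\rm RR}/T\|_\infty\le1/T$.

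Suppose agent $i$ picks item $g$ on her $k$-th turn. She owns exactly $k-1$ better items, and every other agent has already picked at least $k-1$ items in preference to $g$. On the segment of $g$, therefore, $b_i\le k/T$ and $\min_jb_j\ge(k-1)/T$. So $q$ has gap at most $1/T$.

An orthant cuts at most $n$ segments, so its $\mu'$-mass is within $n/T$ of its empirical mass. Every orthant lies, up to a null set, between two orthants from a grid of mesh at most $\delta/(2n)$, and their $\mu$-masses differ by at most $\delta/2$. Hoeffding's inequality on the grid gives $d(\mu,\mu')\le\delta+n/T$, except with probability $C(n,\delta)e^{-\delta^2T/2}$. Lemma 2 then yields
$$\|N_i^{\rm RR}/T-\tau_i\|_\infty\le1/T+\big(12(\delta+(n+1)/T)\big)^{1/3}.$$

Choose $\delta$ small in terms of $\varepsilon$, and absorb small $T$ into $C$. The statements about values follow from (1). □

The proof is unchanged if a fixed number of initial items are allocated arbitrarily, because the hypothesis of Lemma 5 holds automatically for $t\le\Delta$.

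**Proof of Theorem 2.** By (5), for each $\gamma>0$ we have $G(\bar p)\le\gamma$ with probability $1-\exp(-\Omega(T))$. By Lemma 1 and compactness, every sequence of rules with gap tending to zero has a subsequence converging weakly to an eating rule.

The probability that a rule makes a mistake is a continuous linear functional, and it vanishes on eating rules. It is therefore at most $\varepsilon/2$ on all rules with a small enough gap. By Azuma's inequality, Algorithm 1 makes at most $\varepsilon T$ mistakes, with probability $1-\exp(-\Omega(T))$.

Remove the items allocated by mistake. If the owner $i$ of a remaining item $g$ prefers $g'$, then
$$m(X_{g'})\le\tau_i(X_{i,g'})\le\tau_i(X_{i,g})=m(X_g).$$
So $m$ is constant along any trading cycle. By Lemma 3(1), the numbers $m(X_t)$ are almost surely distinct. This proves part 1.

In parts 3 and 4 the measure $\mu$ is exchangeable. By Lemma 3(2), every item that is not a mistake goes to an agent with the highest quantile, which proves part 4. If $D$ is exchangeable, that agent also has the highest value. The optimal welfare is $\Omega(T)$ except with exponentially small probability, so part 3 follows by rescaling $\varepsilon$.

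For part 2, Lemma 3(4) and compactness give $\gamma>0$ such that $G(p)\le\gamma$ implies $U_{ii}(p)-U_{ij}(p)\ge\gamma$ for all $i\ne j$. By (1) and Lemma 4, $v_i(A_i^T)-v_i(A_j^T)\ge(\gamma-2\delta)T$. This is positive for small $\delta$. □

## 5. Faster Rates for Bounded Densities and Independent Values

With $\delta=T^{-1/3}$, the proof of Theorem 1 gives only $\varepsilon=O((\log T)^{-1/3})$. We now show that convergence is polynomial in BHP's models.

**Theorem 3.**

1. *If every pair $(V_i,V_j)$, $i\neq j$, has a bounded density, then Algorithm 1 satisfies $\mathbb E\|N_i^T-T\tau_i\|_\infty=O(T^{5/6})$. If $D$ is also exchangeable, the expected welfare loss is $O(T^{5/6})$.*
2. *If values are independent across agents and ties are broken uniformly at random, then Algorithm 1 differs from quantile maximization on $O(\sqrt T\log^{3/2}T)$ items in expectation. Every ordinal algorithm differs on $\Omega(\sqrt T)$ items in expectation. The constants depend only on $n$.*

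Let $Z$ be the number of rounds $t\le T$ in which the smallest rank is tied. The key step is that $Z$ controls the algorithm's losses.

**Lemma 6.** *For every $D$,*
$$T\,\mathbb E\,G(\bar p)\le\mathbb EZ+\sqrt T\qquad\text{and}\qquad\mathbb E\sum_{t\le T}\big(\tau_{i_t}(X_{i_t,t})-m(X_t)\big)\le\mathbb EZ .$$

**Proof.** Let $\Psi_t=\int\min_iN_i^t(y_i)\,d\mu(y)$. In round $t$, the integrand rises by one exactly when $i_t$ was the unique minimizer at $y$ and $X_{i_t,t}<y_{i_t}$. Where the minimizer is unique, $p^t(y)$ selects it. So, conditional on the history, the expected increase of $\Psi$ is at least $B(p^t,p^t)$ minus the probability of a tie. By convexity,
$$\mathbb E\Psi_T\ge T\,\mathbb EB(\bar p,\bar p)-\mathbb EZ\ge\frac T{2n}-\mathbb EZ. \tag{6}$$

For fixed $y$, the variances of the martingales $N_i^T(y_i)-L_i^T(y)$ sum to at most $T$. Hence $\mathbb E\Psi_T\le T\,\mathbb EP(\bar p)+\sqrt T$, which proves the first claim.

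For an eating rule $p^*$, (3) and Lemma 3(1) give
$$\mathbb E\Psi_T\le T\,\mathbb EB(\bar p,p^*)=\frac Tn-T\,\mathbb EB(p^*,\bar p)=\frac Tn-\mathbb E\sum_t\tau_{i_t}(X_{i_t,t}).$$
The second claim follows from (6) and $\mathbb E\,m(X_t)=1/(2n)$. □

**Lemma 7.** *We have $\mathbb EZ=O(\sqrt T)$ in case 1 of Theorem 3, and $\mathbb EZ=O(\log^2T)$ in case 2.*

**Proof.** *Case 1.* Let $\rho$ bound the densities and set $\eta=T^{-1/2}$. At most $n(1+1/\eta)$ items are won by an agent whose value for the item is farther than $\eta$ from all values in her bundle.

In any other tied round, there are $i\ne j$ such that $r_i=r_j$ and $V_{i,t}$ is within $\eta$ of a value in $i$'s bundle. For each rank $k$, this confines $V_{i,t}$ to a set of length at most $2\eta$, and $V_{j,t}$ to the interval on which $r_j=k$. These intervals have total length one, so the event has probability at most $2n^2\rho\eta$ in each round. Thus $\mathbb EZ=O(\sqrt T)$.

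*Case 2.* Write $Q_{i,t}=1-X_{i,t}$ and condition on the history. The quantiles of agent $i$'s items cut $[0,1]$ into intervals $I_{i0},I_{i1},\dots$, listed from the top. For an interval $I$, let $h(I)=|I|/\sup I$. Then $h_{ik}:=h(I_{ik})=\Pr[r_i=k\mid r_i\ge k]$.

Let $w_k=\Pr[\min_ir_i\ge k]$. By independence,
$$\Pr[\text{tie}]\le\sum_kw_k\sum_{i<j}h_{ik}h_{jk}\le\frac n2\sum_{k,i}w_kh_{ik}^2,$$
where $k\le\min_i|A_i^{t-1}|$. Agent $i$ wins with rank $k$ with probability at least $w_kh_{ik}/n$. Let $J_t$ be the winner's interval containing her new quantile. It follows that $\mathbb EZ\le\frac{n^2}2\,\mathbb E\sum_th(J_t)$.

Rounds with $\sup J_t<1/T$ contribute at most $n$ to this sum in expectation, because they require some $Q_{i,t}<1/T$. Other rounds with $|J_t|<T^{-2}$ contribute at most one in total. In the remaining rounds,
$$h(J_t)\le\int_{J_t}\frac{dq}{\max(q,1/T)} .$$

Given the history, the winner, and $J_t$, the new quantile is uniform on $J_t$. With probability $1/2$, both resulting pieces have length at most $\frac34|J_t|$. For a fixed agent and a fixed $q$, the interval containing $q$ undergoes at most $1+7\ln T$ such splits while its length is at least $T^{-2}$. So it undergoes at most $2(1+7\ln T)$ splits of any kind in that period, in expectation. Integrating over $q$, the remaining rounds contribute at most $2n(1+7\ln T)(1+\ln T)$. □

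**Proof of Theorem 3.** In case 1, Lemmas 6 and 7 give $\mathbb EG(\bar p)=O(T^{-1/2})$. Apply Lemma 2, Jensen's inequality, and Lemma 4 with $\delta=T^{-1/3}$. The welfare bound follows from (1) and Lemma 3(2).

In case 2, quantile maximization is the eating rule, and $\tau_i(u)=(1-(1-u)^n)/n$. Lemmas 6 and 7 give
$$\mathbb E\sum_t\big(\max_iQ_{i,t}^n-Q_{i_t,t}^n\big)=O(\log^2T).$$
Let $Y\ge Y'$ be the two largest of the numbers $Q_{i,t}^n$. A mistake adds at least $Y-Y'$ to this sum. The variable $Y$ is uniform. Given $Y$, the ratio $Y'/Y$ has CDF $w^{(n-1)/n}\ge w$. Therefore, for $z\in(0,1)$,
$$\Pr[Y-Y'\le z]\le\mathbb E\min(1,z/Y)=z(1+\ln(1/z)).$$
The expected number of mistakes is thus at most $Tz(1+\ln(1/z))+O(\log^2T)/z$. Taking $z=\sqrt{(\ln T)/T}$ proves the upper bound.

For the lower bound, reveal every agent's full ranking of the first $t$ items. Say that item $t$ is agent $i$'s $k_i$-th worst; the $k_i$ are independent and uniform. With probability $\Omega(t^{-1/2})$, we have $k_1,k_2\in[t/2,3t/4]$, $|k_1-k_2|\le\sqrt t$, and $k_j\le t/4$ for all $j\ge3$.

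Condition on such rankings and let $c=k_1/t$. The quantiles $Q_{i,t}$ remain independent, and $\Pr[Q_{i,t}>c]=\Pr[\mathrm{Bin}(t,c)<k_i]$. By the Berry–Esseen theorem, for large $t$ this probability is bounded away from zero and one for $i=1,2$, and it tends to zero for $i\ge3$. Each of agents 1 and 2 thus has the highest quantile with probability $\Omega(1)$. Any ordinal algorithm therefore errs in round $t$ with probability $\Omega(t^{-1/2})$. Summing over $t$ completes the proof. □

## 6. Conclusion

When agents can rank a new item within their own bundles, neither sampling nor resetting is needed. The smallest-rank rule reproduces offline round robin up to lower-order terms, however the agents' values are correlated.

Several questions remain. We do not know whether Algorithm 1 converges at a polynomial rate for every distribution. We also do not know whether the lock-in of Proposition 2 occurs for independent values, or whether it explains the plateau in BHP's experiments; our results show only that such a plateau cannot last when raw ranks are compared. Finally, our analysis assumes truthful reports and access to the whole bundle. It would be interesting to avoid exploration with bounded memory.
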